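# SELBA: The price of learning an optimal location-privacy mechanism from its own reports

Claude

*Autonomous unpublished manuscript*

## Abstract

The Blahut-Arimoto (BA) mechanism is geo-indistinguishable and gives the best trade-off between information leakage and quality of service. Its construction, however, needs the distribution of the users' locations, which a provider can only learn from obfuscated reports. The PRIVIC method of Biswas and Palamidessi addresses this circularity by re-estimating the distribution as reports arrive. It leaves open how much the users lose in the meantime.

In this paper, we determine the smallest possible loss, up to a logarithmic factor and in every dimension. The loss is measured by the *regret*: the total leakage plus distortion of $T$ users, in excess of the optimum for a known distribution. On a sufficiently large planar region, the minimax regret under geo-indistinguishability is $\tilde\Theta(T^{3/5})$. Without that constraint, it is $\tilde\Theta(T^{4/7})$. Every method that deploys only BA mechanisms has regret $\Omega(T^{5/8})$, whatever estimator it uses. Thus the mechanisms that are optimal for a known distribution are polynomially suboptimal while it is being learned. We attain the rate $T^{3/5}$ with a new method, SELBA, which has exactly the privacy parameter of BA and works for arbitrary sequences of locations.

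## 1. Introduction

A location-based service can protect its users by letting them randomize their positions before reporting them. The best randomization depends on where people actually are, so optimal mechanisms take a prior as input [2], [3], [4]. A prominent example is the mechanism computed by the *Blahut-Arimoto algorithm* (BA) [5], which minimizes mutual information (MI) for a given quality of service (QoS). It also satisfies *geo-indistinguishability* (geo-ind) [4], [6].

The provider does not know the prior, and its only data are the outputs of the mechanism it is trying to design. Biswas and Palamidessi [1] built PRIVIC around this difficulty. Their method alternates between BA and the iterative Bayesian update (IBU), so that better estimates and better mechanisms reinforce each other.

Every user served during this process gets a suboptimal mechanism, and information that has leaked cannot be withdrawn. The relevant question is therefore what the whole population pays for the provider's ignorance. There is a conflict here, because a mechanism that minimizes leakage also withholds the information needed to improve it.

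We answer this question for locations in a continuous space. The best strategy uses two sources of information. The reported locations teach the provider about coarse spatial scales at no additional cost. Fine scales are cheaper to learn through a small deliberate leak.

#### Contributions

1. We prove that the minimax regret of geo-ind protocols in dimension $d$ is $\tilde\Theta(T^{(2d+2)/(3d+4)})$. The lower bound allows arbitrary adaptive mechanisms with arbitrary side messages.
2. We prove that protocols made of BA mechanisms have regret $\Omega(T^{(2d+1)/(3d+2)})$. No change of estimator, batch size or stopping rule makes PRIVIC optimal.
3. We show that without geo-ind the minimax regret is $\tilde\Theta(T^{(3d+2)/(5d+4)})$. This separates the cost of the formal guarantee from the cost of learning.
4. We construct SELBA, which attains the geo-ind rate at the privacy level of BA, and we bound the damage caused by users who feed it false locations.

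#### Related Work

Learning a location-privacy mechanism from obfuscated data is studied in [7] and [1]. Neither work bounds the cumulative loss. Rate-distortion functions have also been estimated from *clean* samples [8], [9], in which case information costs nothing to obtain.

The closest line of work is backward-adaptive lossy compression. Zamir and Rose observed that reconstructions simulate a step of BA [10], and later asked how much exploration such a system needs [11]. Weinberger and Zamir [12] obtained regret $\tilde O(T^{m/(m+1)})$ for $m$ reconstruction letters, in a related model with a hard distortion constraint. That bound becomes trivial as the alphabet grows. We know of no earlier minimax rate for our problem in a continuous space.

Adversarial bandits with a Matérn-$\nu$ kernel have regret $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$ [13], [14]. For the kernel of BA in the plane this is $T^{5/6}$, although the feedback and the loss differ from ours.

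Several of our ingredients are known:

- Exponential weights for logarithmic mixture losses come from [15], and their combination with an exploration design from [16].
- Paid observations appear in [17], and one-bit reports on a random coordinate in [18].
- Our lower bounds use hidden good arms [19], [20] and information contraction in the style of [21].

The new steps are the spare privacy budget of BA (Lemma 2), the two-scale estimator, and a lower-bound construction that relates what any mechanism can learn to its excess cost.

#### Plan of the paper

Section 2 fixes the model and Section 3 states the main theorem. Section 4 presents SELBA, Section 5 considers false locations, and Section 6 concludes. All proofs are in Appendix A.

## 2. Preliminaries

Throughout, $\mathcal X\subset\mathbb R^d$ is a compact convex set with nonempty interior and diameter $D$, and $\beta>0$ is fixed. We write $B_r$ for the ball of radius $r$ about the origin, and $c(f)=\int f\,dc$. The letter $C$ denotes large constants and $a_1,a_2,\dots$ denote small positive ones. They depend only on $\mathcal X$, $\beta$ and $\epsilon$.

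### 2.1. Standards of privacy

**Definition 2.1 (Mechanism).** A mechanism $W$ is a Markov kernel that maps $x\in\mathcal X$ to a report $M=(Y,S)$. The service is delivered at $Y\in\mathcal X$. The optional side message $S$ lies in a standard Borel space.

**Definition 2.2 (Geo-ind [6]).** $W$ is $\epsilon$-geo-ind if $W(E|x)\le e^{\epsilon|x-x'|}W(E|x')$ for all $x,x'$ and all events $E$.

### 2.2. Optimization of MI and QoS

**Definition 2.3 (Cost).** For $X\sim\pi$, let
$$L_\pi(W)=I(X;M)+\beta\,\mathbb E|X-Y|,\qquad L^*(\pi)=\inf_W L_\pi(W).$$

This is the objective that BA minimizes. The side message is charged for everything it leaks.

**Definition 2.4 (BA mechanism).** Let $K(x,y)=e^{-\beta|x-y|}$. For a distribution $c$ on $\mathcal X$, set
$$Z_c(x)=\int K(x,y)\,c(dy),\qquad W_c(dy|x)=\frac{K(x,y)}{Z_c(x)}\,c(dy).$$
It has no side message, and it is $2\beta$-geo-ind [4].

For a reference law $\bar c$ on reports, define the pointwise cost
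$$\ell(W,\bar c,x)=\mathrm{KL}(W(\cdot|x)\,\|\,\bar c)+\beta\,\mathbb E_{W(\cdot|x)}|x-Y|.$$
We use the following classical facts [5], [22]:
$$L_\pi(W)\le\int\ell(W,\bar c,x)\,\pi(dx),\qquad \ell(W_c,c,x)=-\log Z_c(x),\qquad L^*(\pi)=\inf_c\pi(-\log Z_c).\tag{1}$$

### 2.3. Incremental collection

**Definition 2.5 (Protocol and regret).** Users hold independent locations $X_1,\dots,X_T\sim\pi$. A protocol chooses the mechanism $W_t$ of user $t$ from the earlier reports and public randomness $\Omega$. Its regret is
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^TL_\pi(W_t)-TL^*(\pi).$$
The protocol is *$\epsilon$-geo-ind* if every $W_t$ is, and it is a *BA protocol* if every $W_t$ is a BA mechanism. The *minimax regret* of a class of protocols is the infimum over the class of $\sup_\pi\mathrm{Reg}_T(\pi)$.

*Remark 1.* By the chain rule, the expected sum above equals $I(X_1,\dots,X_T;M_1,\dots,M_T\mid\Omega)+\beta\sum_t\mathbb E|X_t-Y_t|$. It thus accounts for the leakage of the entire transcript.

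## 3. The limits of incremental collection

The following example shows that a mechanism can prevent its own improvement.

**Example 3.1.** Take the locations $-1,0,1$ and $\beta<\log2$. For the uniform prior $\theta$ and $y=\pm1$,
$$\sum_x\theta(x)\frac{K(x,y)}{K(x,0)}=\frac{e^\beta+2e^{-\beta}}3<1.$$
By Jensen's inequality, $c=\delta_0$ is the unique minimizer in (1). If BA is run to convergence, PRIVIC therefore starts with the mechanism that always reports $0$. IBU then returns $\theta$, and nothing changes afterwards. When the true prior is $\delta_1$, the regret is $\beta T$. This does not contradict the invertibility theorem of [1], which concerns finite iterates of BA.

Our main theorem quantifies how well this obstacle can be overcome.

**Theorem 1.** *For every $d\ge1$ there is $R_0=R_0(d)$ such that, if $\mathcal X$ contains a ball of radius $R_0/\beta$, the following hold for all large $T$.*

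*(a) For every fixed $\epsilon\ge2\beta$, the minimax regret of $\epsilon$-geo-ind protocols lies between*
$$C^{-1}T^{\frac{2d+2}{3d+4}}\quad\text{and}\quad C\,T^{\frac{2d+2}{3d+4}}(\log T)^{\frac{d+2}{3d+4}}.$$

*(b) The minimax regret of unrestricted protocols lies between*
$$C^{-1}T^{\frac{3d+2}{5d+4}}\quad\text{and}\quad C\,T^{\frac{3d+2}{5d+4}}(\log T)^{\frac{2d+2}{5d+4}}.$$

*(c) The minimax regret of BA protocols is at least $C^{-1}T^{\frac{2d+1}{3d+2}}$.*

*The upper bounds do not require the ball.*

*Proof.* In Appendix A. ∎

The three exponents are strictly ordered in every dimension.

| Protocols | Line | Plane |
|---|---|---|
| Unrestricted | $\tilde\Theta(T^{5/9})$ | $\tilde\Theta(T^{4/7})$ |
| Geo-ind | $\tilde\Theta(T^{4/7})$ | $\tilde\Theta(T^{3/5})$ |
| BA | $\Omega(T^{3/5})$ | $\Omega(T^{5/8})$ |

*Remark 2.* PRIVIC is formulated on a finite grid. When its BA formula is evaluated at the user's true position, it is a BA protocol, for any grid and any number of iterations.

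*Remark 3.* The lower bound in (a) only uses that the likelihood ratios of each mechanism are bounded by a constant. It therefore holds for every fixed $\epsilon$, and also under local differential privacy. In particular, it covers BA applied to rounded positions.

## 4. SELBA: a method with optimal regret rate

We call our method SELBA, for **SE**lf-**L**earning **B**lahut-**A**rimoto. From now on we rescale distances so that $\beta=1$.

The negative gradient of $c\mapsto-\log Z_c(x)$ is $g=K(x,\cdot)/Z_c(x)$. It is also the density of the reported location with respect to $c$. One report thus estimates the first $N$ Fourier modes of $g$ with variance $O(N)$. The remaining modes have total size $O(N^{-1/d})$, by the next lemma.

**Lemma 1.** *On $\mathcal X\times\mathcal X$ we have $K(x,y)=\sum_{i\ge1}\lambda_ie_i(x)e_i(y)$, where $|e_i|\le1$, $\mathrm{Lip}(e_i)\le Ci^{1/d}$, and $|\lambda_i|\le b_i:=C_0\,i^{-1-1/d}$ for a constant $C_0$.*

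A side bit that leaks $\gamma$ nats can estimate the remaining modes with variance about $N^{-2/d}/\gamma$. SELBA balances these two variances against the leakage $\gamma T$.

The bit also needs a privacy budget. This is available, because BA does not use its full budget on all outputs.

**Lemma 2.** *Let $c$ have finite support $G\subset\mathcal X$, and let $s=e^{-D}/200$. Let $\Gamma(c)$ be the set of $y\in G$ for which $x\mapsto\log W_c(y|x)$ is $(2-s)$-Lipschitz on $\mathcal X$. Then $c(\Gamma(c))\ge1/5$.*

Let $G$ be a $1/T$-net of $\mathcal X$ with $|G|\le CT^d$. For a small constant $\kappa$ and a large constant $C_1$, set
$$N=\big\lceil(T/\log T)^{\frac d{3d+4}}\big\rceil,\qquad\gamma=N^{-1-2/d},\qquad\eta=\frac\gamma{C_1N},$$
$$\kappa_i=\kappa\min(\sqrt\gamma,\,i^{-1/d}),\qquad A=\sum_{N<i\le T^d}b_i/\kappa_i.$$
Let $V$ be the span of $e_1,\dots,e_N$, restricted to $G$. The Kiefer-Wolfowitz theorem [23, Ch. 21] gives a distribution $\rho$ on $G$ such that
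$$\max_Gv^2\le N\rho(v^2)\quad\text{for all }v\in V.\tag{2}$$

**Algorithm 1: SELBA.** Let $q_1$ be uniform on $G$. For $t=1,\dots,T$:

1. The provider sets $c_t=(1-\gamma)q_t+\gamma\rho$ and $\Gamma_t=\Gamma(c_t)$. It draws an index $i\in(N,T^d]$ with probability $b_i/(A\kappa_i)$, and publishes $c_t$, $\Gamma_t$ and $i$.
2. The user, located at $x$, draws $Y_t\sim W_{c_t}(\cdot|x)$. She then draws a sign $S_t\in\{\pm1\}$ with mean $\mathbf 1_{\Gamma_t}(Y_t)f_t(x)$, where
$$f_t(x)=\frac{\kappa_ie_i(x)}{\sum_{y\in\Gamma_t}c_t(y)K(x,y)}.$$
She reports $(Y_t,S_t)$.
3. Let $P_t$ be the orthogonal projection onto $V$ in $L^2(c_t)$. Its kernel is $\Pi_t(y,z)=\sum_lv_l(y)v_l(z)$, for an orthonormal basis $(v_l)$ of $V$. The provider sets
$$w_t=S_tA\frac{\lambda_i}{b_i}e_i,\qquad\hat g_t=\Pi_t(\cdot,Y_t)+w_t-P_tw_t,\qquad q_{t+1}\propto q_te^{\eta\hat g_t}.$$

**Theorem 2.** *For large $T$, SELBA is $2\beta$-geo-ind. Let each location $x_t$ be chosen arbitrarily, possibly depending on the rounds before $t$. Let $\bar c_t$ be the product of $c_t$ and a fair sign. Then, for every distribution $c$ on $\mathcal X$,*
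$$\mathbb E\sum_{t=1}^T\big[\ell(W_t,\bar c_t,x_t)+\log Z_c(x_t)\big]\le R_T:=C\,T^{\frac{2d+2}{3d+4}}(\log T)^{\frac{d+2}{3d+4}}.$$

*Proof.* In Appendix A. ∎

By (1), Theorem 2 implies the upper bound in Theorem 1(a).

*Remark 4.* SELBA never estimates the prior. Its reported location follows a BA mechanism in every round, and each bit leaks at most $\gamma\to0$ nats. Theorem 1(c) shows that the rate is nevertheless unattainable with BA mechanisms alone.

## 5. Robustness of SELBA

The experiments in [1] show that users who submit false locations can distort PRIVIC. Since Theorem 2 holds for arbitrary sequences, it limits the effect of such users on SELBA.

**Corollary 3.** *Suppose that the users in a fixed set $\mathcal B$ run SELBA on false locations, chosen with knowledge of all earlier rounds. Suppose that the other users draw their locations independently from $\pi$. Then*
$$\mathbb E\sum_{t\notin\mathcal B}\big[L_\pi(W_t)-L^*(\pi)\big]\le R_T+\beta D|\mathcal B|.$$

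*Proof.* In Appendix A. ∎

This guarantee concerns the total cost of the honest users, rather than the exposure of one isolated location. It does not cover forged reports, or inputs chosen after seeing the current index. Geo-ind holds for honest users under all of these attacks.

## 6. Conclusion

We have determined, up to a logarithmic factor, what users must pay when a provider learns the optimal MI-QoS mechanism from their obfuscated reports. In the plane the price is $T^{3/5}$, and reaching it requires mechanisms outside the BA family.

The results are asymptotic, and our constants grow exponentially in $\beta D$, so we make no claim about practical performance. Removing the logarithmic factors and finding the exact rate of BA protocols remain open.

## References

[1] S. Biswas, C. Palamidessi. PRIVIC: A privacy-preserving method for incremental collection of location data. arXiv:2206.10525.

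[2] R. Shokri, G. Theodorakopoulos, C. Troncoso, J.-P. Hubaux, J.-Y. Le Boudec. Protecting location privacy: optimal strategy against localization attacks. CCS, 2012.

[3] N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Optimal geo-indistinguishable mechanisms for location privacy. CCS, 2014.

[4] S. Oya, C. Troncoso, F. Pérez-González. Back to the drawing board: revisiting the design of optimal location privacy-preserving mechanisms. CCS, 2017.

[5] R. Blahut. Computation of channel capacity and rate-distortion functions. IEEE Trans. Inf. Theory, 1972.

[6] M. Andrés, N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. CCS, 2013.

[7] S. Oya, C. Troncoso, F. Pérez-González. Rethinking location privacy for unknown mobility behaviors. EuroS&P, 2019.

[8] M. Harrison, I. Kontoyiannis. Estimation of the rate-distortion function. IEEE Trans. Inf. Theory, 2008.

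[9] Y. Yang, S. Eckstein, M. Nutz, S. Mandt. Estimating the rate-distortion function by Wasserstein gradient descent. arXiv:2310.18908.

[10] R. Zamir, K. Rose. Natural type selection in adaptive lossy compression. IEEE Trans. Inf. Theory, 2001.

[11] R. Zamir, K. Rose. Alternate learning and compression approaching R(D). arXiv:2411.03054.

[12] N. Weinberger, R. Zamir. Exploration-exploitation tradeoff in universal lossy compression. arXiv:2506.20261.

[13] Y.-J. Zhang, H. Qiu, J. Scarlett, K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585.

[14] S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299.

[15] D. Helmbold, R. Schapire, Y. Singer, M. Warmuth. On-line portfolio selection using multiplicative updates. Mathematical Finance, 1998.

[16] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

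[17] Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.

[18] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

[19] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[20] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

[21] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.

[22] I. Csiszár. On an extremum problem of information theory. Studia Sci. Math. Hungar., 1974.

[23] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.

[24] E. Stein. *Harmonic Analysis*. Princeton, 1993.

[25] D. Edmunds, H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge, 1996.

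[26] V. Koltchinskii. *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Springer, 2011.

## Appendix A. Proofs

We take $\beta=1$ and write $k(z)=e^{-|z|}$. Its Fourier transform is $\hat k(\xi)=C_d(1+|\xi|^2)^{-(d+1)/2}$. On $\mathcal X$, both $K$ and every $Z_c$ take values in $[e^{-D},1]$.

### A.1. The lower bounds in Theorem 1

We start from a prior for which all outputs in a ball are equally good, and then hide slightly better outputs in that ball. A protocol with small regret must use them often. It cannot do so by concentrating on a few of them (Lemma 6), and it cannot afford to find many of them (Lemma 7).

Let $\mathcal L$ be the Fourier multiplier $1/\hat k$, so that $k*\mathcal Lf=f$ for $f\in C_c^\infty$. Since $1/\hat k$ is a classical symbol, there is a function $J$ such that
$$\mathcal Lf=J*f\ \text{ off the support of }f,\qquad|J(z)|\le C|z|^{-d-1}\ \text{ for }|z|\ge1;\tag{3}$$
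see [24, Ch. VI, §4].

#### The base prior

**Lemma 3.** *There are $R_0=R_0(d)\ge4$ and a bounded function $\nu\ge0$, supported in $B_{R_0}$ and bounded away from zero there, such that $k*\nu\le1$ everywhere and $k*\nu=1$ on $B_1$.*

*Proof.* Constants in this proof depend only on $d$. Fix $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. For bounded $f$, let
$$Uf=k*\big(\mathbf 1_{B_r^c}\cdot J*(\chi f)\big).$$
By (3), we can fix $r\ge4$ such that $\|Uf\|_\infty\le\frac1{15}\sup_{B_2}|f|$.

Let $b=1/\int k$, let $R\ge r$, and put $w=k*(b\mathbf 1_{B_R^c})=1-k*(b\mathbf 1_{B_R})$. Since $k$ is radially decreasing, $w\ge w(0)$ everywhere. Also $w\le e^2w(0)$ on $B_2$.

The function $f=\sum_{l\ge0}U^lw$ solves $f=w+Uf$ and satisfies $\sup_{B_2}|f|\le8w(0)$. Hence $|Uf|\le w(0)\le w$, and so $f\ge0$.

Both $w$ and $Uf$ are convolutions of $k$ with functions that vanish on $B_4$. On $|z|\ge1$, each derivative of $k$ is bounded by a constant times $k$. So each derivative of $\chi f$ is $O(w(0))$, and $\mu=\mathbf 1_{B_r}\mathcal L(\chi f)$ satisfies $|\mu|\le Cw(0)$. As $w(0)\to0$ when $R\to\infty$, we can choose $R=R_0$ with $|\mu|\le b/2$.

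Finally, $k*\mu=\chi f-Uf=w-(1-\chi)f$. Thus $\nu=b\mathbf 1_{B_R}+\mu$ satisfies $k*\nu=1-(1-\chi)f$. ∎

Translate $\mathcal X$ so that it contains $B_{R_0}$. Let $c_0$ be uniform on $B_1$, and put $Z_0=Z_{c_0}$ and $\pi_0=\nu Z_0$. Then $\int\pi_0=c_0(k*\nu)=1$, so $\pi_0$ is a probability density.

#### The perturbations

Take small scales $h$ and $H$ with $h\le H/2$.

- The *blocks* are the cubes $Q=z_Q+[-H/2,H/2)^d$ with $z_Q\in H\mathbb Z^d\cap B_{1/2}$. There are $n\asymp H^{-d}$ of them, and they lie in $B_{3/4}$.
- The *sites* of $Q$ are the points $z_Q+v$ with $v\in h\mathbb Z^d$ and $|v|\le H/4$. Each block has $m\asymp(H/h)^d$ sites. Site $j$ has position $y_j$ and block $Q_j$.

Fix $\phi$ supported in $B_{1/2}$, with $|\phi|\le1$, orthogonal to all polynomials of degree at most $d+1$, and with $\int\phi(x)|x|\,dx=-2a_1<0$. A negative multiple of the residual of $|x|$ after projection onto these polynomials in $L^2(B_{1/2})$ has these properties. Put
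$$\phi_j(x)=\phi\Big(\frac{x-y_j}h\Big),\qquad\theta_j(y)=\Big(1+\frac{|y-y_j|}h\Big)^{-d-1}.$$
The $\phi_j$ are supported in disjoint balls $O_j$ of radius $h/2$. Moreover $\sum_j\theta_j\le C$ and $\int\theta_j\le Ch^d$.

**Lemma 4.** *For small $h$, every distribution $c$ on $\mathcal X$ and every $y\in\mathcal X$,*
$$\Big|\int\phi_j\frac{K(\cdot,y)}{Z_c}\Big|\le Ch^{d+1}\big(\theta_j(y)+c(\theta_j)\big),\qquad\int\phi_j\frac{K(\cdot,y_j)}{Z_0}\ge a_1h^{d+1}.$$

*Proof.* For $x\in O_j$, let $\tilde K(x,z)=K(x,z)$ if $|z-y_j|\ge h$, and $\tilde K(x,z)=K(y_j,z)$ otherwise. With $\varrho(z)=h+|z-y_j|$, we have
$$|K-\tilde K|\le Ch\theta_j(z),\qquad|\nabla_x^l\tilde K|\le C\varrho(z)^{1-l}\quad(1\le l\le d+2).$$
Let $c'=(c+\delta_y)/2$ and $F=\tilde K(\cdot,y)/\int\tilde K(\cdot,z)\,c(dz)$. Replacing $K(\cdot,y)/Z_c$ by $F$ changes the integral by at most $Ch^{d+1}c'(\theta_j)$.

Each derivative of $F$ of order $d+2$ is bounded by a constant times a sum of products $\prod_ic'(\varrho^{1-l_i})$, where $l_i\ge1$ and $\sum_il_i=d+2$. Put $E=c'(\varrho^{-d-1})=h^{-d-1}c'(\theta_j)$. Jensen's inequality bounds each factor by $E^{(l_i-1)/(d+1)}$. These exponents sum to at most $1$, and $E\ge1/C$, so each product is at most $CE$.

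Hence $F$ is within $Ch\,c'(\theta_j)$ of a polynomial of degree at most $d+1$ on $O_j$. As $\phi_j$ is orthogonal to that polynomial, the first claim follows.

For the second claim, $\nabla Z_0$ is uniformly continuous, being the convolution of an integrable function with a bounded one. Therefore, on $O_j$,
$$K(x,y_j)/Z_0(x)=\text{affine}(x)-|x-y_j|/Z_0(y_j)+o(h),$$
uniformly in $j$. The integral equals $h^{d+1}(2a_1/Z_0(y_j)+o(1))$, and $Z_0\le1$. ∎

A *configuration* $\sigma$ is a set of sites with at most one site in each block. We draw it at random. Independently, each block is empty with probability $1/2$, and otherwise holds one uniformly chosen site.

For $0<\alpha\le\alpha_0:=\frac14\inf_{B_3}\pi_0$, define
$$\pi_\sigma=\pi_0+\alpha\sum_{j\in\sigma}\phi_j,\qquad\Delta=\alpha h^{d+1},\qquad F_\sigma=\pi_\sigma(-\log Z_0).$$
Each $\pi_\sigma$ is a bounded probability density, and $\pi_\sigma\ge3\alpha_0$ on $B_3$. Further, let
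$$u_j(y)=\alpha\int\phi_j\frac{K(\cdot,y)}{Z_0},\qquad u_\sigma=\sum_{j\in\sigma}u_j,\qquad g_\sigma(y)=\int\pi_\sigma\frac{K(\cdot,y)}{Z_0}.$$
On $\mathcal X$ we have $g_\sigma\in[e^{-D},e^D]$. Lemma 3 gives $g_\sigma\le1+u_\sigma$, with equality on $B_1$.

Lemma 4 gives $|u_j|\le C\Delta(\theta_j+h^d)$, and we have $nh^d\le C/m$. The sites of $\sigma$ are $H/2$-separated, and $|y-y_j|\ge H/4$ when $y\notin Q_j$. So the sum of $\theta_j(y)$ over those $j\in\sigma$ with $y\notin Q_j$ is at most $C(h/H)^{d+1}\le C/m$. It follows that
$$|u_\sigma|\le C\Delta\Big(\sum_{j\in\sigma}\theta_j\mathbf 1_{Q_j}+\frac1m\Big)\le C\Delta,\qquad u_\sigma(y_j)\ge\Delta\Big(a_1-\frac Cm\Big)\ \text{ for }j\in\sigma.\tag{4}$$

#### The gain from knowing the configuration

**Lemma 5.** *There are constants $a_2,a_3,m_0$ such that, if $H^{2d+2}=a_2\Delta$ and $m\ge m_0$, then $\mathbb E[F_\sigma-L^*(\pi_\sigma)]\ge a_3\Delta$.*

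*Proof.* Take a bounded $\omega$ supported in $B_{1/4}$ with $\int\omega p=p(0)$ for all polynomials $p$ of degree at most $d$. Put
$$\omega_H=H^{-d}\omega(\cdot/H),\qquad\mu=aH^d\sum_{j\in\sigma}\delta_{y_j},\qquad c_\sigma=c_0+\mu-\mu*\omega_H.$$
The translates of $\omega_H$ lie in distinct blocks. So $c_\sigma$ is a probability distribution on $B_1$ if the constant $a>0$ is small enough.

Let $\zeta=k*(c_\sigma-c_0)$. Since $|1-\hat\omega(\xi)|\le C\min(1,|\xi|^{d+1})$,
$$|\hat\zeta(\xi)|=\hat k(\xi)\,|1-\hat\omega(H\xi)|\,|\hat\mu(\xi)|\le CH^{d+1}\hat k(H\xi)\,|\hat\mu(\xi)|.$$
Here $\hat k(H\xi)\hat\mu(\xi)$ is the transform of $a\sum_{j\in\sigma}k((\cdot-y_j)/H)$, whose $L^1$ and $L^\infty$ norms are at most $C$. Plancherel's theorem gives $\|\zeta\|_2^2\le CH^{2d+2}$.

On $\mathcal X$ we have $\log(Z_{c_\sigma}/Z_0)\ge\zeta/Z_0-C\zeta^2$. Also $\pi_\sigma(\zeta/Z_0)=(c_\sigma-c_0)(g_\sigma)=(c_\sigma-c_0)(u_\sigma)$. By (4), $\int|\omega_H(\cdot-y_j)u_\sigma|\le C\Delta/m$ for $j\in\sigma$. Thus (1) and (4) give
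$$F_\sigma-L^*(\pi_\sigma)\ge aH^d|\sigma|\,\Delta\,(a_1-C/m)-CH^{2d+2}.$$
Since $\mathbb E|\sigma|=n/2\ge H^{-d}/C$, it suffices to take $m_0$ large and $a_2$ small. ∎

From now on, $H$ is defined by $H^{2d+2}=a_2\Delta$, and we assume $m\ge m_0$.

#### The cost of an arbitrary mechanism

Fix $\sigma$ and a mechanism $W$ of finite cost, and let $X\sim\pi_\sigma$. Let $r_M$ be the posterior density of $X$ given $M$, with respect to $\pi_\sigma$. The function $s_y=K(\cdot,y)/(Z_0\,g_\sigma(y))$ is also a probability density with respect to $\pi_\sigma$, and $s_y\le C$. Define
$$\mathcal E=\mathbb E\int(\sqrt{r_M}-\sqrt{s_Y})^2\,d\pi_\sigma.$$
The KL divergence dominates the squared Hellinger distance, so
$$\mathcal E\le\mathbb E\log\frac{r_M(X)}{s_Y(X)}=L_{\pi_\sigma}(W)-F_\sigma+\mathbb E\log g_\sigma(Y).$$
Since $\log g_\sigma\le u_\sigma$, we obtain
$$L_{\pi_\sigma}(W)\ge F_\sigma+\mathcal E-\mathbb Eu_\sigma(Y).\tag{5}$$

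**Lemma 6.** *The law $q$ of $Y$ satisfies $\sum_Qq(Q)^2\le\frac Cn(1+\mathcal E/\Delta)$.*

*Proof.* Let $\tilde q=q/g_\sigma$ and $\bar s=\mathbb Es_Y=(k*\tilde q)/Z_0$. The function $(\sqrt r-\sqrt s)^2$ is jointly convex and $\mathbb Er_M=1$, so $\int(1-\sqrt{\bar s})^2\,d\pi_\sigma\le\mathcal E$. As $\bar s\le C$, the function $\zeta=k*(\tilde q-c_0)$ satisfies $\|\zeta\|^2_{L^2(B_3)}\le C\mathcal E$. Also $\|\zeta\|_1\le C$.

Fix $\psi\in C_c^\infty$ with $\psi\ge\mathbf 1_{[-1/2,1/2]^d}$. Put $\Sigma=\sum_Qq(Q)^2$ and
$$\Psi=\sum_Qq(Q)\,\psi\big((\cdot-z_Q)/H\big).$$
For small $H$, $\Psi$ is supported in $B_1$, and $\|\Psi\|_1\le CH^d$. By (3), $|\mathcal L\Psi|\le CH^d$ outside $B_3$.

The norm $\|\mathcal L\Psi\|_2$ is equivalent to the Sobolev norm of $\Psi$ of order $d+1$. The summands of $\Psi$ have bounded overlap, so this norm is at most $CH^{-d-1}(H^d\Sigma)^{1/2}$. Consequently,
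$$e^{-D}\Sigma\le\tilde q(\Psi)=c_0(\Psi)+\int\zeta\,\mathcal L\Psi\le CH^d+CH^{-d/2-1}\sqrt{\Sigma\,\mathcal E}.$$
This gives $\Sigma\le CH^d(1+\mathcal E/H^{2d+2})$, as required. ∎

Call a site *free* if its block is empty in $\sigma$, and write $\sigma+j$ for $\sigma\cup\{j\}$. Let $\pi W$ denote the law of the report under the prior $\pi$.

**Lemma 7.** *We have*
$$\sum_{j\text{ free}}\mathrm{KL}(\pi_\sigma W\,\|\,\pi_{\sigma+j}W)\le C(\Delta^2+\tau\alpha^2\mathcal E),$$
*with $\tau=1$ for any mechanism, $\tau=h^d$ for an $\epsilon$-geo-ind mechanism, and $\tau=0$ for a BA mechanism.*

*Proof.* The likelihood ratio of $\pi_{\sigma+j}W$ to $\pi_\sigma W$ is $1+\Lambda_j$, where
$$\Lambda_j=\mathbb E\Big[\frac{\alpha\phi_j(X)}{\pi_\sigma(X)}\,\Big|\,M\Big]=\alpha\int\phi_jr_M\,dx.$$
Since $|\Lambda_j|\le1/3$ and $\mathbb E\Lambda_j=0$, the divergence is at most $\mathbb E\Lambda_j^2$.

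If $W=W_c$, then $r_M$ is $K(\cdot,Y)/Z_c$ divided by a number in $[e^{-D},e^D]$. Lemma 4 gives $|\Lambda_j|\le C\Delta(\theta_j(Y)+c(\theta_j))$, and so $\sum_j\Lambda_j^2\le C\Delta^2$.

In general,
$$\Lambda_j=\frac{u_j(Y)}{g_\sigma(Y)}+\alpha\int\phi_j(r_M-s_Y)\,dx.$$
The squares of the first terms sum to at most $C\Delta^2$. By Cauchy-Schwarz and the lower bound on $\pi_\sigma$, the square of the second term is at most
$$C\alpha^2\int_{O_j}(\sqrt{r_M}-\sqrt{s_Y})^2\,d\pi_\sigma\cdot\int_{O_j}(r_M+s_Y)\,d\pi_\sigma.$$
The last factor is always at most $2$. Under geo-ind we have $r_M\le e^{\epsilon D}$, so it is at most $Ch^d$. Summing over the disjoint balls $O_j$ and taking expectations proves the lemma. ∎

#### Completing the lower bounds

Fix a protocol in one of the three classes, with the corresponding $\tau$, and assume $n\le T$. Let $\mathbb P_\sigma$ be the law of its transcript, including $\Omega$, under $\pi_\sigma$. Let $\mathcal E_t$ be the value of $\mathcal E$ for $W_t$. Below, $\mathbb E$ averages over $\sigma$ as well as the transcript.

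Suppose that $\mathbb E\,\mathrm{Reg}_T(\pi_\sigma)\le a_3T\Delta/2$. Then (5) and Lemma 5 give
$$\mathbb E\sum_tu_\sigma(Y_t)\ge a_3T\Delta/2+\mathbb E\sum_t\mathcal E_t.$$
Define the empirical frequencies
$$p_Q=\frac1T\sum_t\mathbf 1_Q(Y_t),\qquad p_j=\frac1T\sum_t\theta_j(Y_t)\mathbf 1_{Q_j}(Y_t).$$
They satisfy $p_j\le p_{Q_j}$ and $\sum_jp_j\le C$. From (4) we get
$$\mathbb E\sum_t\mathcal E_t\le CT\Delta,\qquad\mathbb E\sum_{j\in\sigma}p_j\ge a_4-C/m.\tag{6}$$

Write $p_Q$ as the average of the conditional probabilities of $Q$ plus a martingale average. Lemma 6 and (6) give
$$\mathbb E\sum_Qp_Q^2\le C/n+2/T\le C/n.\tag{7}$$
The chain rule, Lemma 7 and (6) give
$$\mathcal I:=\mathbb E\sum_{j\text{ free}}\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma+j})\le CT\Delta(\Delta+\tau\alpha^2).\tag{8}$$

For $\Theta\ge1$, let $p_j'=\min(p_j,\Theta/n)$. Then $p_j\le p_j'+np_{Q_j}^2/\Theta$. By (7), the second terms contribute at most $C/\Theta$ to $\mathbb E\sum_{j\in\sigma}p_j$.

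For a free site $j$, the configuration $\sigma+j$ is $1/m$ times as likely as $\sigma$. Using this, followed by Pinsker's inequality and Cauchy-Schwarz over the at most $nm$ free sites, we obtain
$$\begin{aligned}\mathbb E\sum_{j\in\sigma}p_j'&=\frac1m\,\mathbb E\sum_{j\text{ free}}\mathbb E_{\mathbb P_{\sigma+j}}p_j'\\&\le\frac1m\,\mathbb E\sum_{j\text{ free}}\Big[\mathbb E_{\mathbb P_\sigma}p_j+\frac\Theta n\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma+j})\Big]\le\frac Cm+\Theta\sqrt{\frac{\mathcal I}{nm}}.\end{aligned}$$
Since $nm\asymp h^{-d}$, (6) and (8) yield
$$a_4\le\frac Cm+\frac C\Theta+C\Theta\sqrt{Th^d\Delta(\Delta+\tau\alpha^2)}.\tag{9}$$
None of the constants depends on $h$, $\alpha$, $T$ or $\Theta$.

Fix $\Theta$ with $C/\Theta\le a_4/4$. Since $(H/h)^{2d+2}=a_2\alpha/h^{d+1}$, there is a constant $C_2$ such that $\alpha\ge C_2h^{d+1}$ implies $h\le H/2$, $m\ge m_0$ and $C/m\le a_4/4$. Now choose the parameters as follows, with a small constant $a$.

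| Protocols | $\tau$ | $\alpha$ | $h$ | Order of $T\Delta$ |
|---|---|---|---|---|
| Geo-ind | $h^d$ | $h$ | $aT^{-1/(3d+4)}$ | $T^{(2d+2)/(3d+4)}$ |
| Unrestricted | $1$ | $C_2h^{d+1}$ | $aT^{-1/(5d+4)}$ | $T^{(3d+2)/(5d+4)}$ |
| BA | $0$ | $\alpha_0$ | $aT^{-1/(3d+2)}$ | $T^{(2d+1)/(3d+2)}$ |

For large $T$, each row satisfies $C_2h^{d+1}\le\alpha\le\alpha_0$ and $n\le T$, and $H$ tends to $0$. In each row, $\tau\alpha^2\le C\Delta$, and $Th^d\Delta^2$ is a constant times a positive power of $a$. For small $a$, this contradicts (9).

Hence $\mathrm{Reg}_T(\pi_\sigma)>a_3T\Delta/2$ for some $\sigma$. This proves all three lower bounds. ∎

### A.2. The upper bound in Theorem 1(b)

We use two standard facts.

- For $s>d$, a bounded subset of the Besov space $B^s_{1,\infty}(\mathbb R^d)$, restricted to a ball, has uniform-norm metric entropy $O(\delta^{-d/s})$ at scale $\delta$ [25, §3.3].
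- Consider a convex class of functions with values in a compact interval and uniform-norm entropy $O(\delta^{-p})$, where $0<p<2$. For a loss that is Lipschitz and strongly convex on that interval, empirical risk minimization on $n$ samples has expected excess risk $O(n^{-2/(2+p)})$. This holds uniformly in the sampling distribution [26, Chs. 3–5].

Probability measures are bounded in $B^0_{1,\infty}$, and convolution with $k$ is a multiple of the Bessel potential of order $d+1$. So the convex class $\{Z_c\}$ is bounded in $B^{d+1}_{1,\infty}$. The second fact therefore applies to the loss $-\log$ on $[e^{-D},1]$, with $p=d/(d+1)$.

Let the first $n$ users report their nearest point of the net $G$. Each pays at most $C\log T$. Let $\hat c$ maximize the sum of $\log Z_c$ over these points, and serve all later users with $W_{\hat c}$. Rounding changes each $\log Z_c$ by at most $1/T$. By (1), the regret is at most
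$$Cn\log T+CTn^{-(2d+2)/(3d+2)}+2.$$
Taking $n=\lceil(T/\log T)^{(3d+2)/(5d+4)}\rceil$ gives the claim. ∎

### A.3. The guarantees of SELBA

**Proof of Lemma 1.** Take an even $\chi\in C_c^\infty((-2D,2D)^d)$ with $\chi=1$ on $B_D$. Since $\hat\chi$ decays rapidly,
$$|\widehat{k\chi}(\xi)|\le C\,|\hat k*\hat\chi|(\xi)\le C(1+|\xi|)^{-d-1}.$$
So on this cube $k\chi$ equals its absolutely convergent cosine series. Expand each $\cos(\xi\cdot(x-y))$ into a product of cosines plus a product of sines, and order the terms by $|\xi|$. The $i$-th term has $1+|\xi|\asymp i^{1/d}$, which gives the stated bounds. ∎

**Proof of Lemma 2.** Call $y\in G$ *exposed* if, for some $x\in\mathcal X\setminus G$, the set $\{z:\angle yxz>150^\circ\}$ has $c$-mass greater than $11/12$. Every $z$ in this set differs from $y$ and satisfies $\angle xyz<30^\circ$. So any two such points $z,z'$ satisfy $\angle zyz'<60^\circ$.

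Draw $y,z,z'$ independently from $c$. Consider the event that $z,z'\ne y$ and $\angle zyz'<60^\circ$. In any triple, this fails for at least one of the three choices of vertex, so its probability is at most $2/3$. Given that $y$ is exposed, its probability exceeds $(11/12)^2>5/6$. The exposed points therefore have mass at most $4/5$.

Now let $y$ be a point that is not exposed. For $x\in\mathcal X\setminus G$, put $u_z=(x-z)/|x-z|$. Then
$$\nabla_x\log W_c(y|x)=\sum_zW_c(z|x)(u_z-u_y).$$
We always have $|u_z-u_y|\le2$. On a set of $c$-mass at least $1/12$, we have $|u_z-u_y|\le2\sin75^\circ<1.94$. Since $W_c(z|x)\ge e^{-D}c(z)$, the gradient has norm at most $2-s$. As $\mathcal X$ is convex and $G$ is finite, $y\in\Gamma(c)$. ∎

**Proof of Theorem 2.** Write $Z_t=Z_{c_t}$ and $g_t=K(x_t,\cdot)/Z_t(x_t)$. Then $0\le g_t\le e^D$ and $c_t(g_t)=1$.

*Privacy.* By Lemma 2, the denominator of $f_t$ is at least $e^{-D}/5$, and its logarithm is $1$-Lipschitz. Hence $|f_t|\le C\kappa\sqrt\gamma$ and $\mathrm{Lip}(f_t)\le C\kappa$. Choose $\kappa$ so that $|f_t|\le\sqrt\gamma/2$ and $\mathrm{Lip}(f_t)\le s/2$. Then $\log(1\pm f_t)$ is $s$-Lipschitz.

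The report $(y,\pm1)$ has probability $W_{c_t}(y|x)\,(1\pm\mathbf 1_{\Gamma_t}(y)f_t(x))/2$. Its logarithm is $2$-Lipschitz in $x$, both for $y\in\Gamma_t$ and for $y\notin\Gamma_t$. This is $2\beta$-geo-ind.

*Reduction to linear rewards.* A sign with mean $f$ has divergence at most $f^2$ from a fair sign. So (1) gives $\ell(W_t,\bar c_t,x_t)\le-\log Z_t(x_t)+\gamma$. Rounding $c$ to $G$ changes $\log Z_c$ by at most $1/T$, so at a total cost of $1$ we may assume that $c$ is supported on $G$. From $\log v\le v-1$ we then get
$$\ell(W_t,\bar c_t,x_t)+\log Z_c(x_t)\le(c-c_t)(g_t)+\gamma\le(c-q_t)(g_t)+C\gamma.\tag{10}$$

*Size of the estimator.* We have
$$|w_t|\le A\le C\sum_{N<i\le T^d}i^{-1-1/d}\big(\gamma^{-1/2}+i^{1/d}\big)\le C(\sqrt N+\log T)\le C\sqrt N.$$
By (2) and $c_t\ge\gamma\rho$, every $v\in V$ satisfies $\|v\|_\infty^2\le(N/\gamma)\,c_t(v^2)$. It follows that $|\Pi_t|\le N/\gamma$, and that $\|P_tf\|_\infty\le\sqrt{N/\gamma}\,\|f\|_\infty$ for every $f$. Thus $|\eta\hat g_t|\le1$ if $C_1$ is large enough.

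*Variance.* Let $\mathbb E_t$ denote expectation given $x_t$ and the earlier rounds. The report $Y_t$ has law $g_tc_t$, and $\sum_yc_t(y)\Pi_t(y,y)=\dim V\le N$. The functions $\Pi_t(\cdot,Y_t)$ and $w_t-P_tw_t$ are orthogonal in $L^2(c_t)$. Since $q_t\le2c_t$,
$$\mathbb E_t\,q_t(\hat g_t^2)\le2\big(\mathbb E_t\Pi_t(Y_t,Y_t)+A^2\big)\le CN.\tag{11}$$

*Bias.* We have $\mathbb E_t\Pi_t(\cdot,Y_t)=P_tg_t$. Given the index $i$, the sign has mean
$$f_t(x_t)\,W_{c_t}(\Gamma_t|x_t)=\kappa_ie_i(x_t)/Z_t(x_t).$$
Therefore
$$\mathbb E_tw_t=\sum_{N<i\le T^d}\lambda_ie_i(x_t)\,e_i/Z_t(x_t).$$
By Lemma 1, $g_t=v+\mathbb E_tw_t+r$ with $v\in V$ and $\|r\|_\infty\le C/T$. It follows that $\mathbb E_t\hat g_t=g_t-(r-P_tr)$, and so
$$\|\mathbb E_t\hat g_t-g_t\|_\infty\le C\sqrt{N/\gamma}\,/\,T.\tag{12}$$

*Regret.* Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\log q_t(e^{\eta\hat g_t})\le\eta q_t(\hat g_t)+\eta^2q_t(\hat g_t^2)$. The left-hand sides sum to $\log q_1(e^{\eta\sum_t\hat g_t})$, which is at least $\eta\sum_tc(\hat g_t)-\log|G|$. Hence
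$$\sum_t(c-q_t)(\hat g_t)\le\frac{\log|G|}\eta+\eta\sum_tq_t(\hat g_t^2).$$
Together with (10), (11) and (12), this bounds the quantity in the theorem by
$$C\Big(\frac{N\log T}\gamma+\gamma T\Big)=C\big(N^{2+2/d}\log T+TN^{-1-2/d}\big).$$
For our choice of $N$, both terms have order $T^{\frac{2d+2}{3d+4}}(\log T)^{\frac{d+2}{3d+4}}$. ∎

**Proof of Corollary 3.** Apply Theorem 2 with an arbitrary $c$. A term with $t\in\mathcal B$ is at least $-\beta D$, since $\ell\ge0$. For $t\notin\mathcal B$, the location $x_t\sim\pi$ is independent of $(W_t,\bar c_t)$. By (1), the expectation of its term is at least $\mathbb EL_\pi(W_t)-\pi(-\log Z_c)$. Optimizing over $c$ gives the claim. ∎
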